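\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\amax}{a_{\max}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\Pack}{\texttt{Pack}}

\title{Selecting customers a priori under a chance-constrained time budget:\\ an approximation threshold at stretch two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the probabilistic profitable tour problem (PPTP), a company commits to a set of customers who then request service independently with known probabilities. The PPTP is polynomially solvable on trees, and other networks and time budgets were left as open directions. In this paper, we study the budgeted variant on arbitrary undirected networks: maximize the expected revenue, subject to the daily tour exceeding a budget $B$ with probability at most $\delta$, where $\delta\le 1/2$ is part of the input. We give a deterministic polynomial time algorithm that collects an $\Omega(\varepsilon^{11})$ fraction of the optimum and keeps the risk $\delta$, when the budget is stretched to $(2+\varepsilon)B$. The factor $2$ is best possible: with budget $(2-\varepsilon)B$ and inverse polynomial $\delta$, approximation within $n^{1-\gamma}$ is NP-hard for all fixed $\varepsilon,\gamma>0$, where $n$ is the number of customers. Budget $(1+\varepsilon)B$ suffices for a constant fraction on trees, and on every network when $\delta$ is fixed. If each customer can be served alone within $B$, a constant stretch gives the whole optimal revenue. As a consequence, for the PPTP on any undirected network we match the optimal profit of a competitor whose travel costs are larger by an absolute constant factor.
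\end{abstract}

\section{Introduction}

In a routing problem with profits, the carrier chooses its customers as well as its route. Travel may be charged in the objective, as in the profitable tour problem, or limited by a budget, as in the orienteering problem \citep{FDG05}. With deterministic customers, orienteering admits constant-factor approximations on every undirected network \citep{BCK07,CKP12}.

When customers call at random, some decisions have to be taken \emph{a priori} \citep{J88,BJO90}. If the customer set is given and requests are independent, the expected length of an a priori tour can be approximated within a constant \citep{ST08,GGLS08,BNPV25}. \citet{CT08} add deadlines and chance constraints to this model. Much less is known when the customer set is itself the decision. \citet{ZWL17} study the Probabilistic Profitable Tour Problem (PPTP), which maximizes expected revenue minus expected travel cost. \citet{AAFV17} give a branch-and-cut method for a probabilistic orienteering problem in which the route through all selected customers must fit the budget. Angelelli, Mansini and Rizzi solve the PPTP in quadratic time on a line \citep{AMR23} and on a tree \citep{AMR22}. The latter paper, which is our starting point, closes by asking about other networks and about budgets on time or cost.

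We take up the two questions together. A company signs contracts with a set of customers. Each day, every customer under contract calls independently with a known probability, and all callers must be served in one tour. The working day has length $B$. If calls are rare, it is very wasteful to insist that the tour fit on a day when everybody calls. The company therefore accepts overtime with probability at most $\delta$, and maximizes its expected revenue under this condition. As in orienteering, travel appears in the constraint and not in the objective. We call this the Chance-constrained Probabilistic Orienteering Problem (CPOP).

Two special cases have been studied. For very small $\delta$, the CPOP is deterministic orienteering. On a star centered at the depot, it is the stochastic knapsack problem with on--off items. There, \citet{KRT00} obtain an $\Omega(\varepsilon)$ fraction of the optimum with budget $(1+\varepsilon)B$, and approximation schemes are known if the risk is relaxed too \citep{BGK11,LY13}; see also \citet{De18}. These results use the fact that the load is a sum of independent terms, which fails as soon as customers share roads. We know of no earlier approximation guarantee for the CPOP on general trees, let alone on general networks. Other stochastic models differ in what is promised. \citet{GKNR15} have random service times and no commitment to serve. \citet{SGSF26} announce an arrival time and may reject customers afterwards. \citet{MMT26} accept or reject each request after seeing it.

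We determine how far the budget must be stretched for the CPOP to become approximable. Throughout, the network is undirected, requests are independent, and $\delta\in(0,1/2]$ is part of the input. The risk $\delta$ is never relaxed.
\begin{itemize}
\item With budget $(2+\varepsilon)B$, a deterministic polynomial time algorithm collects an $\Omega(\varepsilon^{11})$ fraction of the optimum, however small $\delta$ is. With budget $(1+\varepsilon)B$, the fraction is $\Omega(\varepsilon^{11})$ on trees and $\Omega(\varepsilon^{11}\sqrt\delta)$ in general. The algorithm fixes one visiting order in advance, while the optimum may re-optimize every day (Theorem~\ref{T:main}).
\item With budget $(2-\varepsilon)B$, it is NP-hard to approximate the revenue within $n^{1-\gamma}$, for all fixed $\varepsilon,\gamma>0$, where $n$ is the number of customers (Theorem~\ref{T:hard}). The hard instances have inverse polynomial $\delta$. A factor $n$ is obtained by signing a single contract, so the approximability changes from almost trivial to constant exactly at stretch $2$.
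\item If every customer can be served alone within $B$, the whole optimal revenue can be collected with budget $O(B)$ (Theorem~\ref{T:full}). For the PPTP itself, on any network, we then match the optimal profit of a competitor whose travel costs are multiplied by an absolute constant (Corollary~\ref{C:pptp}). Combining the tree algorithm of \citet{AMR22} with the embedding of \citet{FRT04} gives this only in expectation and with a factor $O(\log n)$.
\end{itemize}

The main step replaces the random tour by a fixed backbone with independent detours, losing essentially a factor $2$ even far in the tail. For expected lengths, a backbone is obtained by sampling a typical day \citep{ST08,GGLS08}. Here the relevant days are the rare bad ones, so we sample from a tilted distribution. The right tilt depends on the detours, which depend on the sample, and we find it as a fixed point. A separate counting argument treats instances in which a few scattered requests already cause overtime.

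Section~\ref{S:notation} defines the problem. Section~\ref{S:properties} studies the structure of feasible sets. Section~\ref{S:algorithm} contains the algorithm, the matching lower bound and the consequences for the PPTP. Section~\ref{S:conclusions} lists some open questions.

\section{Notation and problem definition}\label{S:notation}

\subsection{Notation}

The network is a connected undirected graph with non-negative edge lengths. Its node set is $V$ and its shortest path distance is $d$. The depot is $o\in V$, and $U\subseteq V\setminus\{o\}$ is the set of $n$ customers. Customer $v$ has a request probability $\pi_v\in(0,1]$ and a prize $p_v\ge0$, so its expected revenue is $a_v=\pi_vp_v$. The random set $\omega\subseteq U$ contains each $v$ independently with probability $\pi_v$. All data are rational. We write $a(S)=\sum_{v\in S}a_v$, and similarly for other vectors.

A \emph{walk} is a sequence of nodes, and its length is the sum of the distances between consecutive nodes. The distance $d(v,P)$ from a walk or node set $P$ is the distance from its nearest node. We denote by $T_x(X)$ the minimum length of a closed walk that starts at $x$ and visits $X$, and put $T=T_o$. The function $T_x$ is monotone and subadditive, with $T_x(\emptyset)=0$.

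Trees and general networks are treated together through a parameter $\kappa$. We set $\kappa=2$ in general, and we may set $\kappa=1$ when the network is a tree. Table~\ref{tab:notation} collects the remaining symbols.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline\hline
$B>0$, $\delta\in(0,1/2]$ & time budget and admissible risk\\ \hline
$\ell=\ln(1/\delta)$ & logarithmic risk level, at least $\ln 2$\\ \hline
$N(x,s)=\{u\in V: d(x,u)\le s\}$ & ball with center $x$ and radius $s$\\ \hline
$\varphi_v(y)=\ln(1-\pi_v+\pi_ve^y)$ & log moment generating function of the request of $v$\\ \hline
$\amax=\max_{v\in U}a_v$ & largest expected revenue of one customer\\ \hline
$C(S)=\EE[T(S\cap\omega)]$ & expected travel cost of the selection $S$\\ \hline
\end{tabular}
\caption{Main notation}\label{tab:notation}
\end{table}

\subsection{Problem definition}

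\begin{definition}
A set $S\subseteq U$ is \textbf{$\sigma$-feasible} if $\PP(T(S\cap\omega)>\sigma B)\le\delta$, and \textbf{feasible} if this holds with $\sigma=1$. An ordered set $S$ is \textbf{$\sigma$-safe} if the closed walk from $o$ that visits $S\cap\omega$ in the given order is longer than $\sigma B$ with probability at most $\delta$. We call $\sigma$ the \textbf{stretch}.
\end{definition}

A $\sigma$-safe set is $\sigma$-feasible, and subsets of feasible sets are feasible. The CPOP asks for
\[
z^*=\max\{a(S): S\subseteq U\text{ is feasible}\},
\]
whereas the PPTP maximizes $a(S)-C(S)$ without constraints. Risk zero is equivalent to $\delta=\frac12\prod_{v\in U}\pi_v$, so it is covered as well.

A customer is \emph{near} if $2d(o,v)\le B$, and \emph{far} otherwise. In a CPOP instance we remove from $U$ the customers with $p_v=0$ and the far customers with $\pi_v>\delta$. This does not change $z^*$, and afterwards every singleton is $1$-safe. We assume that some customer remains.

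The following observation is used several times. It is proved by cutting off maximal initial pieces: each piece but the last, together with the step that follows it, is longer than $L$.

\begin{fact}\label{F:cut}
For $L>0$, the node sequence of a walk of length $L'$ can be split into at most $1+L'/L$ walks of length at most $L$.
\end{fact}

\section{Properties}\label{S:properties}

We first show that a bound on one quantile of the tour length yields a backbone with cheap detours. We then show that a constant fraction of an optimal set has one of three simple forms. Finally, we state the deterministic subroutine that searches for a backbone.

\subsection{From a chance constraint to a backbone}

\paragraph{Exponential moment.}
The first proposition uses the stopping argument of \citet{HJ74}.

\begin{proposition}\label{P:moment}
Let $x\in V$, $Z\subseteq U$ and $M,b\ge0$, with $H=M+b>0$. Suppose that $2d(x,v)\le b$ for all $v\in Z$, and that $\PP(T_x(Z\cap\omega)>M)\le\delta$. Then, for every $\eta\in(0,1/2]$,
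\[
\ln\EE\left[\exp\left(\frac{(1-\eta)\ell}{H}\,T_x(Z\cap\omega)\right)\right]\le\frac{2\ell}{\eta}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:moment}]
Let $f=T_x(Z\cap\omega)$. Reveal the customers of $Z$ in a fixed order, and stop as soon as the requests seen so far need a tour longer than $M$. We stop with probability at most $\delta$, and at that moment the tour has length at most $H$. If $f>H+y$ with $y\ge0$, then we stop, and the later requests alone need a tour longer than $y$. By independence and monotonicity,
\[
\PP(f>H+y)\le\delta\,\PP(f>y).
\]
Hence $\PP(f>jH)\le\delta^j$ for all integers $j\ge0$. Splitting the range of $f$ into $[0,H],(H,2H],\dots$, we bound the expectation by
\[
\sum_{j\ge0}\delta^j\delta^{-(1-\eta)(j+1)}=\frac{\delta^{\eta-1}}{1-\delta^\eta}\le\frac{2}{\eta\delta},
\]
where we used $1-\delta^\eta\ge1-2^{-\eta}\ge\eta/2$. Finally, $\ln(2/\eta)\le(\ln2)/\eta\le\ell/\eta$.
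\end{proof}

\paragraph{Backbone.}
Fix $x\in V$. For $F\subseteq U$, let $\spn F=F\cup\{x\}$ if $\kappa=2$. If $\kappa=1$, let $\spn F$ be the node set of the smallest subtree containing $F\cup\{x\}$. In both cases some closed walk of length $T_x(F)$ has node set $\spn F$, and
\begin{equation}\label{eq:nn}
\frac2\kappa\sum_{v\in F}d\bigl(v,\spn{F\setminus\{v\}}\bigr)\le T_x(F).
\end{equation}
For $\kappa=2$, charge each $v\ne x$ to the step that leaves it in an optimal tour. For $\kappa=1$, every edge on the path from $v$ to $\spn{F\setminus\{v\}}$ separates $v$, and no other member of $F$, from $x$. These paths are therefore edge-disjoint, and they lie in a subtree of length $T_x(F)/2$.

The next proof combines the way \citet{ST08} average \eqref{eq:nn} with the mean-field lower bound for a log partition function \citep[see][]{WJ08}.

\begin{proposition}\label{P:backbone}
Under the assumptions of Proposition~\ref{P:moment}, let $\eta\in(0,1/2)$ and $\theta=(1-2\eta)\ell/H$. There are numbers $\rho_v\ge0$, $v\in Z$, and a random set $F\subseteq Z$ such that
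\[
\sum_{v\in Z}\varphi_v(\theta\rho_v)\le\frac{2\ell}\eta,\qquad
\EE[T_x(F)]\le\frac{2H}{\eta^2},\qquad
\EE[d(v,\spn F)]\le\frac\kappa2\rho_v\quad\text{for all }v\in Z.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:backbone}]
For $q\in[0,1]^Z$, let $F$ contain each $v$ independently with probability $q_v$, and put
\[
\rho_v(q)=\frac2\kappa\,\EE_q\bigl[d(v,\spn{F\setminus\{v\}})\bigr].
\]
This is a polynomial in $q$. By Brouwer's fixed point theorem there is a vector $q$ with
\[
q_v=\frac{\pi_ve^{\theta\rho_v(q)}}{1-\pi_v+\pi_ve^{\theta\rho_v(q)}}\qquad\text{for all }v\in Z.
\]
Fix it, and write $\rho_v=\rho_v(q)$ and $\Lambda=\sum_{v\in Z}\varphi_v(\theta\rho_v)\ge0$. The third claim holds because $\spn{F\setminus\{v\}}\subseteq\spn F$.

The set $F\setminus\{v\}$ is independent of the event $v\in F$. Taking expectations in \eqref{eq:nn} thus gives
\begin{equation}\label{eq:avg}
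\sum_{v\in Z}q_v\rho_v\le\EE_q[T_x(F)].
\end{equation}
The laws of $F$ and $Z\cap\omega$ have the same support. On it, the ratio of the first to the second is $\exp(\theta\rho(F)-\Lambda)$. Let $\theta'=(1-\eta)\ell/H$. Proposition~\ref{P:moment}, Jensen's inequality and \eqref{eq:avg} give
\begin{align*}
\frac{2\ell}\eta\ \ge\ \ln\EE\bigl[e^{\theta'T_x(Z\cap\omega)}\bigr]
&=\ln\EE_q\bigl[e^{\theta'T_x(F)-\theta\rho(F)+\Lambda}\bigr]\\
&\ge\theta'\EE_q[T_x(F)]-\theta\sum_{v\in Z}q_v\rho_v+\Lambda
\ \ge\ \frac{\eta\ell}{H}\,\EE_q[T_x(F)]+\Lambda .
\end{align*}
Both terms on the right are non-negative, which proves the first two claims.
\end{proof}

The fixed point appears only in the analysis. The algorithm never computes it.

\subsection{Structure of an optimal set}\label{S:structure}

\paragraph{Scattered customers.}
A widely scattered set cannot carry much probability unless it often produces many mutually distant requests.

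\begin{proposition}\label{P:scatter}
Let $k\ge1$ be an integer, $s\ge0$, and let $Y\subseteq U$ be a non-empty set whose prizes are at most $p$. Suppose that $a(Y\cap N(v,s))\le a(Y)/(2k)$ for all $v\in Y$. Suppose also that, with probability at most $\delta$, the set $Y\cap\omega$ contains $k+1$ customers at pairwise distances greater than $s$. Then
\[
p\,\delta^{1/(k+1)}\ge\frac{a(Y)}{4(k+1)^2}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:scatter}]
Draw $k+1$ independent samples, each containing every $v\in Y$ independently with probability $a_v/((k+1)p)$. Their union contains $v$ with probability at most $a_v/p\le\pi_v$, so it is stochastically dominated by $Y\cap\omega$.

From each sample in turn, try to pick a customer at distance greater than $s$ from those already picked. The excluded customers have revenue at most $a(Y)/2$. Given the past, each attempt therefore succeeds with probability at least $1-e^{-y}$, where $y=a(Y)/(2(k+1)p)$. It follows that $1-e^{-y}\le t$, where $t=\delta^{1/(k+1)}$. Since $1-t\ge1-2^{-1/(k+1)}\ge1/(2(k+1))$, we obtain
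\[
y\le-\ln(1-t)\le\frac t{1-t}\le2(k+1)t,
\]
which is the claim.
\end{proof}

\paragraph{Rings and clusters.}
From here on, unless stated otherwise, $\eta\le1/50$ is the reciprocal of an integer and $h=\eta^2B$. The near customers are partitioned into at most $\eta^{-2}$ \emph{rings}
\[
W_i=\{v\text{ near}: ih\le d(o,v)<(i+1)h\},\qquad 0\le 2ih\le B.
\]

\begin{definition}
Let $x\in W_i$, and let $s\in[\eta B,B]$ be a multiple of $h$. The corresponding \textbf{cluster} is the pair $(K,k)$ with
\[
K=W_i\cap N(x,s+h),\qquad k=1+\left\lfloor\frac{B-2ih}{s}\right\rfloor .
\]
\end{definition}

Observe that $k\ge1$ and $k+1\le2+1/\eta\le2/\eta$.

\begin{proposition}\label{P:cluster}
For a cluster as above:
\begin{itemize}
\item[(a)] any $k+1$ customers of $W_i$ at pairwise distances greater than $s$ need a tour longer than $B$;
\item[(b)] any $k$ or fewer customers of $K$, visited in any order, give a tour of length at most $(\kappa+4\eta)B$.
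\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:cluster}]
The tour in (a) has length at least $2ih+ks>B$.

For (b), we claim that $d(u,v)\le\kappa s+2h$ for $u,v\in K$. If $\kappa=2$, this is the triangle inequality. On a tree, it follows from $d(x,o)\ge ih$ and the four-point condition
\[
d(u,v)+d(x,o)\le\max\{d(u,x)+d(v,o),\ d(v,x)+d(u,o)\}\le s+h+(i+1)h.
\]
The tour thus has length at most
\[
2(i+1)h+(k-1)(\kappa s+2h)\le\kappa\bigl(2ih+(k-1)s\bigr)+2kh\le(\kappa+4\eta)B.
\]
\end{proof}

\paragraph{Three cases.}
To use both parts of Proposition~\ref{P:cluster}, we need a scale at which some customers are concentrated, while others, with lower prizes, are scattered. The first group will be selected. The second certifies that the prizes of the first are high.

\begin{proposition}\label{P:cases}
If $\amax\le\eta^4z^*/4$, at least one of the following holds.
\begin{itemize}
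\item[(A)] Some $X\subseteq U$ has $a(X)\ge z^*/2$ and $\pi(X)\le2\delta$.
\item[(B)] There are a cluster $(K,k)$, a set $X\subseteq K$ with $a(X)\ge\eta^5z^*/16$, and a number $p$ such that all prizes in $X$ are at least $p$ and $p\,\delta^{1/(k+1)}\ge\eta^6z^*/64$.
\item[(C)] There are a near customer $x$ and a feasible set $Z\subseteq N(x,\eta B)$ with $a(Z)\ge\eta^5z^*/16$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:cases}]
Let $S^*$ be optimal, and let $X$ be the set of its far customers. Any request in $X$ causes overtime, so $e^{-\pi(X)}\ge\prod_{v\in X}(1-\pi_v)\ge1-\delta$. Thus $\pi(X)\le2\delta$, and (A) holds if $a(X)\ge z^*/2$.

Otherwise, some ring has $a(S^*\cap W_i)\ge\eta^2z^*/2$. Put $m=\eta^{-2}-\eta^{-1}$ and $s_j=B-jh$, so that $s_0=B$ and $s_m=\eta B$. Sort $S^*\cap W_i$ by non-increasing prize. Cut off consecutive blocks $X_0,\dots,X_m$, closing each block as soon as its revenue reaches $\eta^4z^*/4$. This is possible because each block has revenue at most $\eta^4z^*/2$ and $m+1\le\eta^{-2}$.

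Call $X_j$ \emph{concentrated} if some $x\in X_j$ satisfies
\[
a(X_j\cap N(x,s_j))\ge\frac\eta4\,a(X_j).
\]
The right-hand side is at least $\eta^5z^*/16$. The block $X_0$ is concentrated, because near customers are within distance $B$ of each other. If $X_m$ is concentrated, then (C) holds.

In the remaining case, some $X_j$ is concentrated, with center $x$, and $Y=X_{j+1}$ is not. Let $(K,k)$ be the cluster of $x$ and $s=s_{j+1}$. Put $X=X_j\cap K$, and let $p$ be the smallest prize in $X_j$. Since $s+h=s_j$, we have $a(X)\ge\eta^5z^*/16$.

The prizes in $Y$ are at most $p$, and $\eta/4\le1/(2k)$. Moreover, $Y$ is feasible. By Proposition~\ref{P:cluster}(a), all the assumptions of Proposition~\ref{P:scatter} hold for $Y$. Hence $p\,\delta^{1/(k+1)}\ge\eta^2a(Y)/16\ge\eta^6z^*/64$, which is (B).
\end{proof}

\subsection{Walks that pass close to many customers}

The last ingredient is deterministic. It is an auxiliary reduction to ordinary orienteering, proved in the Appendix.

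\begin{proposition}\label{P:cover}
Let $V'\subseteq V$, $L>0$ and $\eta\in(0,1/2]$, and give each customer $v\in V'$ a radius $r_v>0$. Let $A^*$ be the maximum of $a(\{v\in U\cap V':d(v,P)\le r_v\})$ over the walks $P$ in $V'$ of length at most $L$. A walk $P$ in $V'$ of length at most $L$ with
\[
a\bigl(\{v\in U\cap V':d(v,P)\le(1+2\eta)r_v\}\bigr)=\Omega(\eta^2A^*)
\]
can be found in deterministic polynomial time.
\end{proposition}

\section{An approximation algorithm with optimal stretch}\label{S:algorithm}

The algorithm generates polynomially many candidate sets, all safe by construction, and returns the best one. It never evaluates an overtime probability. Procedure \Pack\ deals with cases (A) and (B) of Proposition~\ref{P:cases}, and procedure \texttt{Backbone} with case (C).

\subsection{The algorithm}

For $K\subseteq U$ and an integer $k\ge0$, sort $K$ by non-increasing prize. Let $\Pack(K,k)$ be the longest prefix $S$ with $\pi(S)^{k+1}\le\delta$.

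\begin{fact}\label{F:pack}
The set $S=\Pack(K,k)$ satisfies $\PP(|S\cap\omega|>k)\le\delta$. For every non-empty $X\subseteq K$,
\[
a(S)+\amax\ge\min\left\{a(X),\ \frac{a(X)}{\pi(X)}\,\delta^{1/(k+1)}\right\}.
\]
\end{fact}

The first claim is a union bound over sets of $k+1$ customers. For the second, consider the fractional knapsack problem with values $a_v$, sizes $\pi_v$ and capacity $\delta^{1/(k+1)}$. It is solved by $S$ and a fraction of the next customer, if any, and a suitable multiple of the indicator vector of $X$ is one of its solutions.

Procedure \texttt{Backbone} receives a center $x$ and an estimate $A$ of the revenue of the set $Z$ in case (C). It gives each customer a detour allowance $\hat\rho_v$, chosen so that $\varphi_v(\theta\hat\rho_v)$ is proportional to $a_v$. Up to scaling, $\varphi_v(\theta\hat\rho_v)$ is the effective bandwidth used by \citet{KRT00}.

\medskip
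\begin{algorithm}[H]
\caption{\texttt{Backbone}}\label{A:backbone}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a near customer $x$; a number $A\ge\amax$}
\Output{an ordered set $S$ of customers}
$V'=N(x,\eta B)$, \ $H=B-2d(o,x)+6\eta B$, \ $\theta=(1-2\eta)\ell/H$\;
\For{$v\in U\cap V'$}{
define $\hat\rho_v>0$ by $\varphi_v(\theta\hat\rho_v)=4\ell a_v/(\eta A)$\;
choose a rational $r_v$ with $0\le r_v-\frac\kappa2(1+\eta)\hat\rho_v\le\eta B/n$\;
}
$P=$ the walk given by Proposition~\ref{P:cover} with $L=\eta B$\;
$S_0=\{v\in U\cap V':d(v,P)\le(1+2\eta)r_v\}$\;
$S=$ an inclusion-wise maximal subset of $S_0$ with $a(S)\le\eta^2A/4$\label{step:cap}\;
order $S$ by the position along $P$ of a node nearest to each customer\;
\end{algorithm}

\begin{proposition}\label{P:alg}
The output $S$ of \texttt{Backbone} is always $(\kappa+46\eta)$-safe. If some feasible set $Z\subseteq N(x,\eta B)$ has $A\le a(Z)\le2A$, then $a(S_0)$ and $a(S)+\amax$ are both $\Omega(\eta^6a(Z))$.
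\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:alg}]
Since $x$ is near, $6\eta B\le H\le2B$.

\medskip
\textbf{Safety.} Line~\ref{step:cap} ensures $\sum_{v\in S}\varphi_v(\theta\hat\rho_v)\le\eta\ell$. By independence and Markov's inequality,
\begin{equation}\label{eq:chernoff}
\PP\left(\hat\rho(S\cap\omega)>\frac{(1+\eta)\ell}{\theta}\right)\le e^{\eta\ell-(1+\eta)\ell}=\delta.
\end{equation}
Going from $o$ to the start of $P$, following $P$ and returning to $o$ costs at most $2d(o,x)+3\eta B$. Add a round trip from $P$ to each customer of $S\cap\omega$. The prescribed route is a shortcut of this walk, so its length is at most
\begin{equation}\label{eq:route}
2d(o,x)+6\eta B+\kappa(1+2\eta)(1+\eta)\,\hat\rho(S\cap\omega).
\end{equation}
Here the rounding of the radii contributes at most $2(1+2\eta)\eta B\le3\eta B$.

For $\eta\le1/50$ we have $(1+2\eta)(1+\eta)^2/(1-2\eta)\le1+7\eta$. Outside the event in \eqref{eq:chernoff}, the quantity \eqref{eq:route} is therefore at most
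\[
2d(o,x)+6\eta B+\kappa(1+7\eta)H\le\kappa B+(6+12+28)\eta B.
\]

\textbf{Revenue.} Let $X\subseteq Z$ be non-empty. Replacing $o$ by $x$ at both ends of an optimal tour gives $T_x(X)\le T(X)-2d(o,x)+4\eta B$. Hence Proposition~\ref{P:backbone} applies with $M=B-2d(o,x)+4\eta B$ and $b=2\eta B$, and its values of $H$ and $\theta$ are those of the procedure. Let $\rho$ and $F$ be as in that proposition.

Let $Z'=\{v\in Z:\rho_v\le\hat\rho_v\}$. Each $\varphi_v$ is increasing and $\varphi_v(0)=0$, so
\[
\frac{4\ell}{\eta A}\,a(Z\setminus Z')\le\sum_{v\in Z}\varphi_v(\theta\rho_v)\le\frac{2\ell}\eta.
\]
Thus $a(Z')\ge a(Z)-A/2\ge a(Z)/2$. For $v\in Z'$, Markov's inequality gives
\[
\PP\bigl(d(v,\spn F)\le r_v\bigr)\ge1-\frac1{1+\eta}\ge\frac\eta2 .
\]
The customers within their radius of $\spn F$ therefore have total revenue at least $\eta a(Z)/4$ in expectation.

We have $\spn F\subseteq V'$, also when $\kappa=1$. By Fact~\ref{F:cut}, the set $\spn F$ is covered by at most $1+T_x(F)/(\eta B)$ walks in $V'$ of length at most $\eta B$. The expected number of walks is at most $1+4/\eta^3\le5/\eta^3$. Consequently, the optimum in Proposition~\ref{P:cover} satisfies $A^*\ge\eta^4a(Z)/20$, and $a(S_0)=\Omega(\eta^6a(Z))$. By maximality, either $S=S_0$ or $a(S)+\amax\ge\eta^2A/4\ge\eta^2a(Z)/8$.
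\end{proof}

We now have everything needed for the main result.

\begin{theorem}\label{T:main}
Given a CPOP instance with $\delta\in(0,1/2]$ and a rational $\varepsilon\in(0,1]$, each of the following can be computed deterministically in time polynomial in the input size and $1/\varepsilon$:
\begin{itemize}
\item[(a)] a $(2+\varepsilon)$-safe set with revenue $\Omega(\varepsilon^{11}z^*)$;
\item[(b)] if the network is a tree, a $(1+\varepsilon)$-safe set with revenue $\Omega(\varepsilon^{11}z^*)$;
\item[(c)] a $(1+\varepsilon)$-safe set with revenue $\Omega(\varepsilon^{11}\sqrt\delta\,z^*)$.
\end{itemize}
The implied constants are absolute.
\end{theorem}

\begin{algorithm}[H]
\caption{\texttt{Select}}\label{A:select}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a CPOP instance; $\varepsilon$; $\kappa$}
\Output{a $(\kappa+\varepsilon)$-safe set}
$\eta=1/\lceil50/\varepsilon\rceil$\;
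start a list of candidates with all singletons and $\Pack(U,0)$\;
add $\Pack(K,k)$ for every cluster $(K,k)$\label{step:clusters}\;
add $\texttt{Backbone}(x,2^j\amax)$ for every near customer $x$ and every integer $0\le j\le\log_2n$\;
\Return a candidate of maximum revenue\;
\end{algorithm}
\medskip

\begin{proof}[Proof of Theorem \ref{T:main}]
For (a) and (b), run \texttt{Select} with $\kappa=2$ and $\kappa=1$, respectively.

\medskip
\textbf{Correctness.} Singletons are $1$-safe. The set $\Pack(U,0)$ receives a request with probability at most $\delta$. The candidates of line~\ref{step:clusters} are $(\kappa+4\eta)$-safe by Fact~\ref{F:pack} and Proposition~\ref{P:cluster}(b). The remaining ones are $(\kappa+46\eta)$-safe by Proposition~\ref{P:alg}. Thus all candidates are $(\kappa+\varepsilon)$-safe.

If $\amax>\eta^5z^*/16$, a singleton has enough revenue. Otherwise Proposition~\ref{P:cases} applies. The output has revenue at least $(a(S)+\amax)/2$ for every candidate $S$, so it suffices to bound $a(S)+\amax$ for one of them.
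\begin{itemize}
\item In case (A), Fact~\ref{F:pack} gives at least $z^*/4$ for $\Pack(U,0)$.
\item In case (B), we have $a(X)/\pi(X)\ge p$. Fact~\ref{F:pack} gives at least $\eta^6z^*/64$ for $\Pack(K,k)$.
\item In case (C), we have $\amax\le a(Z)\le n\amax$. Some $A=2^j\amax$ satisfies $A\le a(Z)\le2A$, and Proposition~\ref{P:alg} gives $\Omega(\eta^{11}z^*)$.
\end{itemize}

\textbf{Part (c).} Take $\kappa=2$ and make two changes. First, replace the candidates of line~\ref{step:clusters} of \texttt{Select} by $\Pack(U_0,1)$, where $U_0$ is the set of near customers. This set is $1$-safe. In case (B) we have $p\ge\eta^6z^*/64$, so Fact~\ref{F:pack} gives $a(S)+\amax\ge\sqrt\delta\,\eta^6z^*/64$.

Second, multiply the bound in line~\ref{step:cap} of \texttt{Backbone} by $\sqrt\delta/2$. In case (C), we then have
\[
a(S)+\amax\ge\min\{a(S_0),\ \sqrt\delta\,\eta^2A/8\}=\Omega(\sqrt\delta\,\eta^{11}z^*).
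\]
To check safety, put $\rho'_v=\min\{\hat\rho_v,2\eta B\}$. Since $d(v,P)\le2\eta B$, the bound \eqref{eq:route} remains valid with $\rho'$ in place of $\hat\rho$. For $y\ge0$, Bernoulli's inequality gives
\[
\varphi_v(2y)=\ln\bigl(1+\pi_v(e^y-1)(e^y+1)\bigr)\le(e^y+1)\varphi_v(y).
\]
As $H\ge6\eta B$, we have $\theta\rho'_v\le\ell/2$, and so $\varphi_v(2\theta\rho'_v)\le2\delta^{-1/2}\varphi_v(\theta\hat\rho_v)$. With the new bound on $a(S)$, this yields $\sum_{v\in S}\varphi_v(2\theta\rho'_v)\le\eta\ell$. Hence \eqref{eq:chernoff} holds with $\rho'$ and $2\theta$ in place of $\hat\rho$ and $\theta$. With probability at least $1-\delta$, the route has length at most $2d(o,x)+6\eta B+(1+7\eta)H\le(1+26\eta)B$.

\medskip
\textbf{Complexity.} There are $O(n/\eta^2)$ clusters and $O(n\log(2n))$ calls to \texttt{Backbone}. The test in \Pack\ is a rational comparison with exponent at most $2/\eta$, and comparisons with $\sqrt\delta$ are made after squaring. Finally,
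\[
\hat\rho_v=\frac1\theta\ln\left(1+\frac{e^{4\ell a_v/(\eta A)}-1}{\pi_v}\right),
\]
where the exponent is at most $4\ell/\eta$. A suitable $r_v$ can thus be computed in polynomial time.
\end{proof}

\subsection{The stretch cannot be lowered}

We use the theorem of \citet{Z07}: for every fixed $\gamma>0$, approximating the maximum clique of an $n$-vertex graph within $n^{1-\gamma}$ is NP-hard.

\begin{theorem}\label{T:hard}
Fix $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm always returns a $(2-\varepsilon)$-feasible set with revenue at least $z^*/n^{1-\gamma}$. This holds even if all distances are $1$ or $2$, all customers are near and have the same probability and prize, and $1/\delta$ is bounded by a polynomial in $n$ whose degree depends on $\varepsilon$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:hard}]
Let $G$ be a graph on $n$ vertices with clique number $w$, and let $k=\lceil2/\varepsilon\rceil$. The customers are the vertices of $G$, all at distance $1$ from the depot. Two customers are at distance $1$ if adjacent, and at distance $2$ otherwise. Set
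\[
B=k+1,\qquad\pi_v=\pi=\frac1{2n^{k+1}},\qquad p_v=\frac1\pi,\qquad\delta=\frac{\pi^k}2 .
\]
Then $a(S)=|S|$. A clique causes overtime only if at least $k+1$ of its members call. This has probability at most $(n\pi)^{k+1}=\delta$, so $z^*\ge w$.

On the other hand, $k$ pairwise non-adjacent customers all call with probability $\pi^k>\delta$, and they need a tour of length $2k>(2-\varepsilon)B$. Hence a $(2-\varepsilon)$-feasible set $S$ contains no independent set of size $k$.

If such a set has $|S|\ge t^{k-1}$ for a positive integer $t$, a clique of size $t$ can be found in polynomial time by the usual Ramsey argument \citep[cf.][]{BH92}. For $k=2$, the set $S$ is a clique. For $k>2$, if some vertex has at least $t^{k-2}$ non-neighbors in $S$, recurse on them with $k-1$. Otherwise build a clique greedily, each step removing at most $t^{k-2}$ vertices.

Suppose now that the algorithm exists. If $w>n^{1-\gamma/2}$, it returns a set with $|S|\ge n^{\gamma/2}$, from which we obtain a clique of size $\lfloor n^{\gamma/(2k)}\rfloor$. If $w\le n^{1-\gamma/2}$, a single vertex is within a factor $n^{1-\gamma/2}$ of the optimum. In both cases we approximate the maximum clique within $O(n^{1-\gamma/(2k)})$, so $\mathrm P=\mathrm{NP}$.
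\end{proof}

In these instances $\delta=\Theta(n^{-k(k+1)})$. Some polynomial loss in $\delta$, as in Theorem~\ref{T:main}(c), is therefore unavoidable at every fixed stretch below $2$, unless $\mathrm P=\mathrm{NP}$.

\subsection{The whole revenue, and the PPTP on general networks}

Repeating \texttt{Select} on the remaining customers approaches $z^*$, but the stretch grows with the number of rounds. Rounding a fractional combination of its outputs avoids this growth.

\begin{theorem}\label{T:full}
There is an absolute constant $\alpha$ with the following property. Given a CPOP instance with $\delta\in(0,1/2]$ in which all customers are near, one can compute in deterministic polynomial time an $\alpha$-feasible set $S$ with $a(S)\ge z^*$ and $C(S)\le\alpha B$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:full}]
Scale the prizes so that all $a_v$ are integers, and let $S^*$ be optimal. Given rational weights $w\ge0$, apply Theorem~\ref{T:main}(a) with $\varepsilon=1$ and prizes $w_v/\pi_v$. It returns a $3$-feasible set $S_w$ with $c\,w(S_w)\ge w(S^*)$, where $c$ is an absolute integer constant.

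\medskip
\textbf{A fractional solution.} We use this algorithm as an approximate separation routine, in the manner of \citet{CV02}. For an integer $z$, consider the following system in $(w,\mu)$:
\[
0\le w\le a,\qquad\mu\ge0,\qquad a(U)-w(U)+c\mu\le z-\tfrac12,\qquad w(X)\le\mu\ \text{ for all $3$-feasible }X.
\]
Run the ellipsoid method for non-emptiness of rational polyhedra \citep{GLS88}. At a point satisfying the first three conditions, return the inequality of $S_w$ if it is violated, and abort otherwise.

The run cannot abort when $z\le z^*$. Indeed, $w(S_w)\le\mu$ would imply
\[
a(U)-w(U)+c\mu\ge a(S^*)-w(S^*)+w(S^*)=z^*.
\]
Binary search in $[0,a(U)]$ therefore finds some $z\ge z^*$ whose run does not abort. That run generates polynomially many sets $S_i$ whose inequalities already make the system infeasible. Include $\emptyset$ among them, and solve
\[
\max\Bigl\{\sum_{v\in U}a_vy_v:\ 0\le y_v\le1,\ \ y_v\le\sum_{i:\,v\in S_i}\lambda_i,\ \ \sum_i\lambda_i=c,\ \ \lambda\ge0\Bigr\}.
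\]
Its dual minimizes $a(U)-w(U)+c\mu$ subject to $0\le w\le a$ and $w(S_i)\le\mu$ for all $i$. Its value thus exceeds $z^*-1/2$.

\medskip
\textbf{Rounding.} Select every customer with $y_v\ge1/2$. In addition, select $2c$ sets drawn independently, $S_i$ having probability $\lambda_i/c$. A customer with $y_v<1/2$ is selected with probability at least $1-e^{-2y_v}\ge y_v$. The method of conditional expectations gives a selection $S$ with $a(S)>z^*-1/2$, and hence $a(S)\ge z^*$.

Let $\nu_i$ be $2\lambda_i$ plus the number of times $S_i$ was drawn. Then $\sum_i\nu_i=4c$, and $\sum_{i:\,v\in S_i}\nu_i\ge1$ for all $v\in S$.

\medskip
\textbf{Tour length.} We use the cost allocation of \citet{B76}. Let $X=S\cap\omega$. Root a minimum spanning tree of $X\cup\{o\}$ at $o$, and let $g_v$ be the distance from $v$ to its parent. For $X'\subseteq X$, replacing the parent edges of $X'$ by a tour of $X'\cup\{o\}$ leaves a connected graph. Hence $g(X')\le T(X')$, and
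\[
T(X)\le2g(X)\le2\sum_i\nu_i\,g(X\cap S_i)\le8c\sum_i\frac{\nu_i}{4c}\,T(S_i\cap\omega).
\]
Proposition~\ref{P:moment}, with $x=o$, $M=3B$, $b=B$ and $\eta=1/2$, gives $\EE[\exp(\ell\,T(S_i\cap\omega)/(8B))]\le e^{4\ell}$. By convexity,
\[
\EE\left[\exp\left(\frac{\ell\,T(S\cap\omega)}{64cB}\right)\right]\le e^{4\ell}.
\]
Markov's inequality yields $\PP(T(S\cap\omega)>320cB)\le\delta$, and Jensen's inequality yields $C(S)\le256cB$. We take $\alpha=320c$.
\end{proof}

The proof bounds twice the length of a minimum spanning tree, so daily routes that meet the guarantee can be computed in polynomial time.

\begin{corollary}\label{C:pptp}
There is an absolute constant $\beta$ such that, for every PPTP instance on an undirected network, one can compute in deterministic polynomial time a set $S$ with
\[
a(S)-C(S)\ge\max_{X\subseteq U}\bigl(a(X)-\beta\,C(X)\bigr).
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{C:pptp}]
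Let $e_v=2\pi_vd(o,v)$, so that $\max_{v\in X}e_v\le C(X)\le e(X)$ for non-empty $X$. For a trial budget $B>0$, set $\delta=1/2$ and build a set $S_B$ from two parts. The first is the output of Theorem~\ref{T:full} on the near customers. For the second, sort the far customers with $e_v\le B$ by non-increasing $a_v/e_v$. Take them until their total $e$-value reaches $B$ or none is left. By subadditivity, $C(S_B)\le(\alpha+2)B$.

Suppose that $2C(X)\le B\le4C(X)$. Then $X$ is feasible by Markov's inequality, so the first part of $S_B$ earns at least as much as the near customers of $X$. Let $X'$ be the set of far customers of $X$. With probability at least $1/2$, none of them calls. Counting only the days on which exactly one of them calls gives $C(X)\ge e(X')/2$. Hence $e(X')\le B$, and the second part of $S_B$ earns at least $a(X')$. Therefore
\[
a(S_B)-(\alpha+2)B\ge a(X)-4(\alpha+2)C(X).
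\]
Try all powers of two between the smallest positive $e_v$ and $4e(U)$. Also try $B=0$, with $S_B$ the set of customers at distance $0$ from the depot; this covers the case $C(X)=0$. Return the set that maximizes $a(S_B)-(\alpha+2)B$. The claim follows with $\beta=4(\alpha+2)$.
\end{proof}

\section{Conclusions}\label{S:conclusions}

We have studied the a priori selection of independent customers when the daily tour may exceed a time budget with probability at most $\delta\le1/2$. With $\delta$ part of the input, a constant fraction of the optimal revenue can be collected on undirected networks at every fixed stretch above $2$. Below $2$, essentially nothing beats the best single contract in the worst case, unless $\mathrm P=\mathrm{NP}$. On trees, or for fixed $\delta$, every fixed stretch above $1$ suffices.

The exponent $11$ and the constants $\alpha$ and $\beta$ have not been optimized, and the constants are too large for direct practical use. On stars, the earlier knapsack algorithms give better bounds than ours. We do not know whether the whole revenue can be collected at stretch $2+\varepsilon$ when all customers are near, or what happens at stretch exactly $2$. An approximation scheme on trees, and the maximization of profit rather than revenue under the chance constraint, are also left open.

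\section*{Appendix}

We use the following result of \citet{BCK07}. Given a metric, non-negative node rewards, a start node and a bound $L$, a walk from that node of length at most $L$ that collects a constant fraction of the maximum reward can be found in deterministic polynomial time. Trying every start node removes the root.

In Proposition~\ref{P:cover}, a customer may be close to many nodes of a walk and must be counted only once. We control this by working with walks that move steadily away from their first node. Such monotone pieces also appear in \citet{BCK07}. The decomposition across scales is in the spirit of the multiscale analysis of curves by \citet{Jo90}.

\medskip
\begin{proof}[Proof of Proposition \ref{P:cover}]
All nodes below lie in $V'$. Identify nodes at distance $0$, keeping their customers distinct. Say that a node $u$ \emph{reaches} a customer $v$ if $d(u,v)\le(1+2\eta)r_v$. Let $P^*$ be an optimal walk, without repeated nodes.

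If $d(v,P^*)\le r_v$ and $\eta r_v>L$, then every node of $P^*$ reaches $v$. We try all walks with a single node, so we may assume that
\[
X^*=\{v:d(v,P^*)\le r_v,\ \eta r_v\le L\}
\]
has $a(X^*)\ge A^*/2>0$. By trying polynomially many powers of two, we may also assume that we know $A$ with $A\le a(X^*)\le2A$.

\medskip
\textbf{Chains and scores.} A \emph{chain} $\Gamma$ consists of distinct nodes $u_0,\dots,u_m$, $m\ge0$, and a \emph{scale} $s_\Gamma$, which is $L$ or a positive distance between two nodes. We require that $d(u_0,u_m)\le s_\Gamma$ and
\begin{equation}\label{eq:chain}
d(u_0,u_j)-d(u_0,u_{j-1})\ge\tfrac12d(u_{j-1},u_j)\qquad(1\le j\le m).
\end{equation}
By \eqref{eq:chain}, the part of $\Gamma$ between $u_i$ and $u_j$ has length at most $2d(u_i,u_j)$. The \emph{score} of a customer $v$ is $\psi_v(\Gamma)=0$ if $\eta r_v>s_\Gamma$. Otherwise it is
\[
\psi_v(\Gamma)=\mathbf 1[u_0\text{ reaches }v]+\sum_{j=1}^m\mathbf 1[u_j\text{ reaches }v]\,\min\left\{1,\frac{d(u_{j-1},u_j)}{\eta r_v}\right\}.
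\]
Scores have two properties.
\begin{itemize}
\item[(i)] We have $\psi_v(\Gamma)\le9/\eta$. The first node that reaches $v$ contributes at most $1$. The part of $\Gamma$ from that node to the last one that reaches $v$ has length at most $4(1+2\eta)r_v\le8r_v$, and contributes at most $8/\eta$.
\item[(ii)] If $\eta r_v\le s_\Gamma$ and $d(v,u_i)\le(1+\eta)r_v$ for some $i$, then $\psi_v(\Gamma)\ge1$. Take the least $j\le i$ such that $u_j,\dots,u_i$ all reach $v$. If $j=0$, the first term is $1$. Otherwise $d(u_{j-1},u_i)>\eta r_v$, so the terms with indices $j,\dots,i$ sum to at least $1$.
\end{itemize}
For any customer set $X$ and number $\tau$, we can find a chain with $\sum_{v\in X}a_v\psi_v(\Gamma)\ge\tau s_\Gamma$ in polynomial time, if one exists. Indeed, for fixed $u_0$ and $s_\Gamma$, the steps allowed by \eqref{eq:chain} form an acyclic digraph on $V'\cap N(u_0,s_\Gamma)$. The total score is a constant plus a sum over arcs, so maximizing it is a longest path problem.

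\medskip
\textbf{Decomposing the optimal walk.} We claim that there are chains of total scale at most $3L$ such that every $v\in X^*$ has score at least $1$ on one of them.

For a subwalk $Q$ of $P^*$ with first node $u_0$, let $\operatorname{rad}(Q)=\max_{u\in Q}d(u_0,u)$. Define $u_j$ recursively as the first node of $Q$ after $u_{j-1}$ that satisfies \eqref{eq:chain}, as long as there is one. Cutting $Q$ just before each of $u_1,\dots,u_m$ gives its \emph{children} $Q_0,\dots,Q_m$, where $Q_j$ starts at $u_j$. If $Q$ has at least two nodes, then $u_1$ is its second node, so every child has fewer nodes than $Q$. Starting from $P^*$, we recurse until only single nodes remain.

By the choice of $u_{j+1}$, or because there is no such node, every $u\in Q_j$ satisfies
\[
d(u_0,u)\le d(u_0,u_j)+\tfrac12\operatorname{rad}(Q_j).
\]
Let $\operatorname{cut}(Q)$ be the total length of the steps removed when $Q$ is cut. Applying the last inequality to successive children gives
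\[
\operatorname{rad}(Q)\le\operatorname{cut}(Q)+\tfrac12\sum_j\operatorname{rad}(Q_j).
\]
Each step of $P^*$ is removed exactly once. Summing over all subwalks in the recursion gives $\sum_Q\operatorname{rad}(Q)\le2L$.

Give the sequence $u_0,\dots,u_m$ of each $Q$ the scale $\operatorname{rad}(Q)$, except that the sequence of $P^*$ gets scale $L$. Discard those of scale $0$. The others are chains of total scale at most $3L$.

Let $v\in X^*$, and choose $u\in P^*$ with $d(v,u)\le r_v$. Among the subwalks of the recursion that contain $u$, take the deepest one, $Q$, whose scale is at least $\eta r_v$. It exists because $\eta r_v\le L$. If $Q$ is a single node, then $u=u_0$. Otherwise $u$ lies in a child $Q_j$ with $\operatorname{rad}(Q_j)<\eta r_v$, so $d(v,u_j)\le(1+\eta)r_v$. In both cases (ii) proves the claim.

\medskip
\textbf{Extracting chains.} Set $\tau=A/(6L)$, and let $X=U\cap V'$. While some chain $\Gamma$ has $\sum_{v\in X}a_v\psi_v(\Gamma)\ge\tau s_\Gamma$, record it, and move the customers of $X$ with positive score to a set $X_\Gamma$. There are at most $n$ iterations. The sets $X_\Gamma$ are disjoint, and each customer of $X_\Gamma$ is reached by a node of $\Gamma$. By (i),
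\begin{equation}\label{eq:scale}
s_\Gamma\le\frac{54L}{\eta A}\,a(X_\Gamma).
\end{equation}
At termination, summing over the chains of the claim gives $a(X\cap X^*)\le3L\tau=A/2$. The sets $X_\Gamma$ that meet $X^*$ therefore have total revenue $A_1\ge A/2$.

If $v\in X_\Gamma\cap X^*$, then $r_v\le s_\Gamma/\eta$. The first node of $\Gamma$ is then within distance $(2+2\eta)r_v+s_\Gamma\le4s_\Gamma/\eta$ of $P^*$. Add to $P^*$ a round trip to the first node of each such chain. By \eqref{eq:scale}, the resulting walk has length at most $L+432LA_1/(\eta^2A)$. Fact~\ref{F:cut} splits it into at most $436A_1/(\eta^2A)$ walks of length at most $L$.

\medskip
\textbf{Connecting chains.} For every recorded chain $\Gamma$, place a reward $a(X_\Gamma)$ on its first node, adding rewards that fall on the same node. We have just shown that some walk of length at most $L$ collects at least $\eta^2A/436$. The orienteering algorithm finds one that collects $A_2=\Omega(\eta^2A)$.

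Insert into this walk each chain whose reward it collects, by following the chain and returning to its first node. This costs at most $3s_\Gamma$ per chain. By \eqref{eq:scale}, the new walk has length at most $L+162LA_2/(\eta A)$, and it reaches customers of total revenue at least $A_2$. Split it by Fact~\ref{F:cut}. The best piece has length at most $L$ and reaches revenue at least
\[
\frac{A_2}{2+162A_2/(\eta A)}\ge\min\left\{\frac{A_2}4,\ \frac{\eta A}{324}\right\}=\Omega(\eta^2A^*).
\]
\end{proof}

\end{document}
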